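# Online Stochastic Gradient Descent with Arbitrary Initialization Solves Phase Retrieval Beyond Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Vershynin proved that online stochastic gradient descent (SGD) on the amplitude loss solves real phase retrieval from any initialization in $O(d\log d)$ steps. Their theorem requires sampling vectors that are uniform on a sphere, and it holds with probability about $0.8$. We remove both restrictions without changing the algorithm. The sampling law may be any isotropic law with bounded marginal moments and concentrated quadratic forms. It may be discrete and have dependent coordinates. For all but an exponentially small fraction of signals, and for every initialization, linear convergence begins after $O(d\log(d/\delta))$ steps with probability $1-\delta$, up to a logarithmic term in the initial norm. For independent coordinates, every sufficiently flat signal is covered. In this generality the population loss can have spurious local minima, and smaller step sizes get trapped near them.

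## 1 Introduction

Real phase retrieval asks for a signal $x^*\in\mathbb R^d$, up to sign, given sampling vectors $a_k$ and magnitudes $b_k=|\langle a_k,x^*\rangle|$. A simple method is online SGD on the non-smooth, non-convex amplitude loss $\frac12\mathbb E(|\langle a,x\rangle|-b)^2$. With step size $1/d$ and the convention $\operatorname{sign}(0)=1$, the update is

$$x_{k+1}=x_k+\frac1d\big(\operatorname{sign}(\langle a_k,x_k\rangle)\,b_k-\langle a_k,x_k\rangle\big)a_k.\tag{1.1}$$

When $\|a_k\|^2=d$, this is the randomized Kaczmarz method.

Tan and Vershynin [18] showed that (1.1) needs no spectral initialization. Suppose that $d$ is large and the $a_k$ are independent and uniform on $\sqrt d\,\mathbb S^{d-1}$. They proved that, with probability at least $0.8-1/d-C/\log d$, linear convergence starts within $Cd(\log d+\log(\|x_0\|/\|x^*\|\vee1))$ steps. They asked whether a single run succeeds with high probability, and whether the result extends to non-Gaussian sampling vectors.

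The second question meets two obstacles. First, rotation invariance is what reduces (1.1) to a two-dimensional Markov chain. Without it, an arbitrary initialization may lie at a spurious local minimum. Second, near the equator $\{x\perp x^*\}$ the useful drift has size $d^{-1/2}$. A Gaussian approximation with error $o(1)$ says nothing at that scale, and the sign function makes finer approximations difficult. We overcome both obstacles and answer both questions.

### 1.1 Main results

**Assumption 1.1.** The $a_k$ are independent copies of a random vector $a$ with $\mathbb Eaa^T=I$, and $b_k=|\langle a_k,x^*\rangle|$. For some $K\ge1$:

- **(A)** (Marginals) $\mathbb E\langle a,e\rangle^{16}\le K^{16}$ for every unit vector $e$.
- **(B)** (Quadratic forms) $\operatorname{Var}(a^TBa)\le K^2\|B\|_{\rm HS}^2$ for every matrix $B$.

The following laws satisfy the assumption with $K$ independent of $d$.

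- The uniform law on $\sqrt d\,\mathbb S^{d-1}$.
- Laws with independent centered coordinates of unit variance and bounded 16th moment.
- Isotropic log-concave laws. Here (A) is Borell's lemma, and (B) is Letwin's theorem [12], which gives (B) with constant $8$.
- Any law with the same moments up to degree 16 as one of these. Examples are 16-wise independent signs and rescaled spherical 16-designs.

Some condition on the signal is necessary, since $\pm1$ measurements cannot distinguish two coordinate vectors. We measure how far a direction is from being Gaussian by the *Stein seminorm*

$$\|x\|_S=\sup_{w\in\mathbb R^d}\frac{|\langle x,S(w)\rangle|}{(1+\|w\|)^2},\qquad S(w)=\mathbb E\big[a\sin\langle a,w\rangle-w\cos\langle a,w\rangle\big].$$

It vanishes when $a$ is Gaussian, and always $\|x\|_S\le\|x\|$. Write $\Psi(x)=\min_\pm\|x\pm x^*\|^2$.

**Theorem 1.2 (Main result).** For every $K$ there are $\varepsilon,c,C>0$ with the following property. Suppose that Assumption 1.1 holds, $d\ge C$, $x^*\neq0$ and $\|x^*\|_S\le\varepsilon\|x^*\|$. Then for every $x_0\in\mathbb R^d$ and $k\ge 0$,

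$$\mathbb E\Psi(x_k)\le d\,e^{-ck/d}\,\Psi(x_0).\tag{1.2}$$

Moreover, let $\delta\in(0,1)$ and $T=\lceil Cd(\log(d/\delta)+\log(\|x_0\|/\|x^*\|\vee1))\rceil$. With probability at least $1-\delta$,

$$\Psi(x_k)\le\Big(1-\frac1{2d}\Big)^{k-T}\|x^*\|^2\qquad\text{for all }k\ge T.\tag{1.3}$$

**Theorem 1.3 (Admissible signals).** Suppose that Assumption 1.1 holds, $\varepsilon>0$ and $d\ge d_0(K,\varepsilon)$.

1. The unit vectors with $\|x\|_S>\varepsilon$ have normalized surface measure at most $e^{-c(\varepsilon)d}$, where $c(\varepsilon)>0$.
2. If the law of $a$ is rotation invariant, there are no such vectors.
3. If $a$ has independent centered coordinates, then $\|x\|_S\le C(K)\|x\|_\infty$.

By part 2, Theorem 1.2 contains the theorem of [18] for step size $1/d$, and lowers its failure probability to any inverse power of $d$ with the same order of steps. In Section 9 we show that the order $d\log d$ is optimal. We also show that the small step size version of the theorem in [18] is false for $\pm1$ measurements.

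### 1.2 Related work

#### 1.2.1 Phase retrieval

Local convergence of the Kaczmarz method was proved in [9, 17]. Chen, Chi, Fan and Ma [4] proved that randomly initialized gradient descent converges for the smooth intensity loss with Gaussian measurements. For non-Gaussian measurements there are guarantees for convex programs [8, 10] and for spectrally initialized methods [5, 14]. The flatness condition in Theorem 1.3(3) is that of Krahmer and Liu [10].

#### 1.2.2 SGD as a Markov chain

Ben Arous, Gheissari and Jagannath developed a general theory of sample complexity and scaling limits for online SGD [1, 2]. Three later papers are closest to ours.

- Bruna, Pillaud-Vivien and Zweig [3] treat single-index models whose inputs are rotation invariant or close to Gaussian in a projected Wasserstein distance. For information exponent two, they obtain weak recovery in $O(d\log^2d)$ steps, given a favorable initial correlation.
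- Gheissari and Jagannath [7] prove that ODE limits are universal for product laws when the signal and the initialization are delocalized. They show that this fails for coordinate-aligned initializations.
- Young [20] treats product laws with random initialization, for smooth links of information exponent one.

These results do not give convergence from arbitrary initializations.

#### 1.2.3 Sources of the techniques

Escape from unstable points by noise goes back at least to Pemantle [13]; see also [6]. The seminorm comes from the characteristic function form of Stein's method [15]. Theorem 1.3(1) is a relative of Sudakov's theorem on typical marginals [16]. Its proof uses the Gaussian shift argument behind the dual Sudakov inequality, much as in Latała [11]. Section 6 adapts Zvonkin's transformation [21] and Tanaka's formula. The final supermartingale argument is from [17, 18].

### 1.3 Notation

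Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $K$ unless stated otherwise. The dimension is taken large after all constants have been fixed. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The vector $a'$ is an independent copy of $a$, and $\mathbb E'$ integrates over $a'$ only. We set $c_0=\sqrt{2/\pi}$.

## 2 Outline of proof

By scaling, assume $\|x^*\|=1$. For a state $x$ and a fresh sample $a$, put

$$r=\|x\|,\quad u=\langle a,x^*\rangle,\quad b=|u|,\quad p=\langle a,x\rangle,\quad\sigma=\operatorname{sign}p,\quad\xi=\sigma b-p.$$

The update is $\Delta=\xi a/d$. Multiplying $(a,\sigma)$ by an independent random sign changes neither $\Delta$, nor $S$, nor Assumption 1.1. We therefore assume that $a$ is symmetric, and use only that $|\sigma|=1$ and $\sigma p=|p|$.

### 2.1 Doob decomposition

Define the rescaled drift and second moment of a function $f$ by

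$$\mathcal Lf(x)=d\,\mathbb E[f(x+\Delta)-f(x)],\qquad\Gamma f(x)=d\,\mathbb E\|f(x+\Delta)-f(x)\|^2.$$

With $G(x)=\mathbb E[\sigma ba]$, we have $\|G\|\le1$ and

$$x_k=x_0+\frac1d\sum_{i<k}(G(x_i)-x_i)+N_k,$$

where $N_k$ is a martingale. Set $\kappa=\frac12\mathbb E\xi^2=\frac12(1+r^2)-\langle G,x\rangle$ and $D=G-(1-\kappa)x$. Then

$$\mathcal Lx=-\kappa x+D,\qquad\langle D,x\rangle=(r^2-1)\big(r^2/2-\langle G,x\rangle\big).\tag{2.1}$$

Assumption 1.1 gives $\mathbb E\|a\|^{16}\lesssim d^8$ and $\operatorname{Var}\|a\|^2\lesssim d$. We use Hölder's inequality without comment on products of at most 16 marginals and factors $\|a\|/\sqrt d$. For any real random variable $f$,

$$\|\mathbb Efa\|\le\|f\|_2,\qquad\|\mathbb Ef(aa^T-I)\|_{\rm HS}\le K\|f\|_2,\qquad\|\mathbb Efa^{\otimes3}\|_{\rm HS}\lesssim\sqrt d\,\|f\|_4.\tag{2.2}$$

The first two bounds follow by duality. For the third, apply the second to each $fa_i$. This bounds the squared norm by $2K^2\mathbb Ef^2\|a\|^2+2d\|\mathbb Efa\|^2$.

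### 2.2 Gaussian directions

A direction with small seminorm has a nearly Gaussian marginal, which is nearly independent of every orthogonal marginal.

**Lemma 2.1 (Asymptotic independence).** Take a sequence of symmetric laws satisfying Assumption 1.1 with the same $K$. Take finitely many bounded sequences of vectors $z_i,y_j$ with $\|z_i\|_S\to0$ and $\langle z_i,y_j\rangle\to0$. In any subsequential joint limit, $(\langle a,z_i\rangle)_i$ is centered Gaussian and independent of $(\langle a,y_j\rangle)_j$.

By (A), expectations converge along such a subsequence for functions that are continuous almost everywhere under the limit law and have polynomial growth of degree less than 16. We obtain uniform estimates from the lemma by applying it to a sequence of supposed counterexamples.

**Lemma 2.2 (Small entropy).** Let $\epsilon,\gamma\in(0,1)$ and $d\ge d_0(K,\epsilon,\gamma)$. There is a set $\mathcal N$ of at most $e^{\gamma d}$ unit vectors such that

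$$\|x\|_S\le2\max_{e\in\mathcal N}|\langle x,e\rangle|+\epsilon\|x\|\qquad\text{for all }x.$$

These lemmas and Theorem 1.3 are proved in Appendix A.

### 2.3 Diffusion approximation

The marginal of the iterate along a fresh sampling vector moves approximately like an Ornstein–Uhlenbeck process.

**Lemma 2.3 (One-step expansion).** Let $w(a)$ be a product of at most three factors $\langle a,e\rangle$ or $|\langle a,e\rangle|$, with unit vectors $e$. Let $\Phi(x)=\mathbb E[wg(p)]$, where $g$ has bounded derivatives of orders one to four. For $r\le2$,

$$\mathcal L\Phi=\kappa\,\mathbb E\big[w\,(g''(p)-pg'(p))\big]+\langle\nabla\Phi,D\rangle+O\Big(\frac{\|g''\|_\infty}{\sqrt d}+\frac{\|g'''\|_\infty}d+\mathrm{Rem}\Big).$$

Here, with $p'=\langle a',x\rangle$ and $h=\langle a',\Delta\rangle$,

$$\mathrm{Rem}=d\,\mathbb E\Big[|w(a')|\,h^4\sup_{|t|\le|h|}|g^{(4)}(p'+t)|\Big]\lesssim\frac{\|g^{(4)}\|_\infty}d.$$

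The proof is in Appendix B.

### 2.4 Outline for the rest of the paper

In Phase 1 the norm approaches 1 (Section 3), and the noise makes $\|x_k\|_S$ small (Section 4). This removes the influence of the initialization.

In Phase 2a the iterate leaves the equator. Section 5 reduces the non-Gaussian part of the drift to $o(d^{-1/4})$. Section 6 corrects the signal coordinate so that this error enters only quadratically. What remains is $O(d^{-1/2})$, which the fluctuations overcome.

In Phase 2b the correlation follows the Gaussian drift (Section 7). Phase 3 is local linear convergence (Section 8).

## 3 Phase 1: Uniform control over the norm and the fluctuations

**Lemma 3.1 (Contraction of the norm).** We have $\mathbb E(r_k^2-1)^2\le e^{-k/d}(r_0^2-1)^2+C/d$.

*Proof.* Expanding the square gives

$$d(\|x+\Delta\|^2-r^2)=b^2-p^2+\xi^2(\|a\|^2/d-1).$$

Hence $\mathcal Lr^2=1-r^2+O((1+r^2)/\sqrt d)$ and $\Gamma r^2\lesssim(1+r^2)^2/d$. It follows that

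$$\mathcal L(r^2-1)^2\le-(r^2-1)^2+C/d.\tag{3.1}$$

Iterating proves the lemma. ∎

**Lemma 3.2 (Regular trajectories).** Fix $\epsilon,L>0$, and suppose that $|r_0^2-1|\le d^{-2/5}$ and $d\ge d_0(K,\epsilon,L)$. With probability at least $1-d^{-1/10}$, the following hold for all $k\le l\le Ld\log d$ with $l-k\le d$:

$$|r_k^2-1|\le d^{-1/3},\qquad|\langle N_k,x^*\rangle|\le d^{-1/3},$$

$$\|x_l-x_k\|\le C\Big(\frac{l-k}d\Big)^{1/4},\qquad\|N_l-N_k\|_S\le\epsilon.$$

The proof is in Appendix C. We call such a trajectory *$\epsilon$-regular*.

## 4 Phase 1: The iterate becomes a Gaussian direction

By Lemma 3.2, the noise lies in nearly Gaussian directions. We now show that the drift contracts everything else.

**Lemma 4.1 (Contraction of the non-Gaussian part).** For every $\eta>0$ there is $\delta>0$ with the following property. Suppose that $y\perp z$, $y\perp x^*$ and $\|y\|\ge\eta$. Suppose also that $\|z\|_S$, $\|x^*\|_S$, $\|x-y-z\|$ and $|r-1|$ are at most $\delta$. Then $\langle G(x),y\rangle\le0.99\|y\|^2$.

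*Proof.* Take a sequence of counterexamples with $\delta\to0$. Along a subsequence, $\|y\|\to\alpha\in[\eta,1]$, and $(u,\langle a,z\rangle,\langle a,y\rangle)$ converges in law to some $(u,Z,X)$. By Lemma 2.1, $(u,Z)$ is Gaussian and independent of $X$. Also $\mathbb EX^2=\alpha^2$ and $\mathbb EZ^2=1-\alpha^2$.

If $\alpha^2\ge2/3$, then

$$\limsup\langle G,y\rangle\le\mathbb E|u||X|\le c_0\alpha\le\sqrt{3/\pi}\,\alpha^2<0.98\alpha^2.$$

If $\alpha^2<2/3$, then $X+Z$ has no atoms. Using the symmetry of $(u,Z)$,

$$\langle G,y\rangle\to\mathbb E\big[|u|X\operatorname{sign}(X+Z)\big]=\mathbb E\big[|u||X|\mathbf 1_{|Z|<|X|}\big]\le c_0\mathbb E\big[|X|\mathbf 1_{|Z|<|X|}\big].$$

The inequality holds because $\mathbb P(|Z|<t\mid u)$ is nonincreasing in $|u|$. Comparing a square with the disc of equal area gives $\mathbb P(|Z|<t)^2\le1-\exp(-2t^2/(\pi\mathbb EZ^2))$. Apply Cauchy–Schwarz, Jensen's inequality and $1-e^{-t}\le t/(1+t/2)$. The limit is then at most

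$$c_0\alpha\Big(\frac{2\alpha^2}{\pi(1-\alpha^2)+\alpha^2}\Big)^{1/2}\le\Big(\frac{12}{\pi(\pi+2)}\Big)^{1/2}\alpha^2<0.87\alpha^2.$$

Both cases give a contradiction. ∎

**Proposition 4.2.** For every $\eta>0$ there are $\epsilon,T_0>0$, depending only on $K$ and $\eta$, with the following property. If $\|x^*\|_S\le\epsilon$, then every $\epsilon$-regular trajectory satisfies $\|x_k\|_S\le\eta$ for $T_0d\le k\le Ld\log d$.

*Proof.* Take $\delta$ from Lemma 4.1 applied with $\eta/4$. Let $\theta>0$ be small in terms of $K,\eta,\delta$. Fix $k_0$ and put $k_j=k_0+j\lfloor\theta d\rfloor$.

We build increasing subspaces, starting from $E_0=\operatorname{span}(x^*)$. Consider the component of $N_{k_{j+1}}-N_{k_j}$ orthogonal to $E_j$. If its norm is at least $\theta^2$, adjoin it to form $E_{j+1}$. Otherwise put $E_{j+1}=E_j$. The maximum $\beta_j$ of $\|\cdot\|_S$ on the unit sphere of $E_j$ satisfies

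$$\beta_0\le\epsilon,\qquad\beta_{j+1}\le\beta_j+(\epsilon+C\beta_j)/\theta^2.\tag{4.1}$$

Write $x_{k_j}=y_j+z_j$ with $z_j\in E_j$ and $y_j\perp E_j$. The noise increment is within $\theta^2$ of $E_{j+1}$, so

$$\|y_{j+1}\|^2\le\|y_j\|^2+\frac2d\sum_{k_j\le k<k_{j+1}}\langle y_j,G(x_k)-x_k\rangle+C\theta^2.$$

In this sum, $\|x_k-x_{k_j}\|\le C\theta^{1/4}\le\min(\delta,\eta/800)$. If $\|y_j\|\ge\eta/4$, Lemma 4.1 bounds each summand by $-0.005\|y_j\|^2$. Then $\|y_j\|^2$ decreases by at least $c\theta\eta^2$. If $\|y_j\|<\eta/4$, then $\|y_{j+1}\|\le\eta/2$.

Hence $\|y_j\|\le\eta/2$ at $j=\lceil C/(\theta\eta^2)\rceil$. By (4.1), we can choose $\epsilon$ so that $\beta_j\le\eta/4$ for this $j$. Then $\|x_{k_j}\|_S\le\|y_j\|+2\beta_j\le\eta$. Since $k_0$ was arbitrary, the proposition follows. ∎

## 5 Phase 2a: A Lyapunov function for the non-Gaussian error

Let $M=\mathbb E[b\,aa^T]$. Decompose a unit vector along $x^*$ and its orthogonal complement, and apply Lemma 2.1. This gives

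$$\big\|M-c_0(I+x^*x^{*T})\big\|_{\rm op}\to0\qquad\text{as }\|x^*\|_S\to0.\tag{5.1}$$

Let $v$ be a unit top eigenvector of $M$ with $\langle v,x^*\rangle\ge0$, and write $c_0Mv=(1+\lambda)v$. Put $s=\langle x,v\rangle$ and

$$\mathcal Z=\{x:\ \|x\|_S\le\eta,\ |s|\le\eta,\ |r^2-1|\le d^{-1/3}\}.$$

This section and the next prove the following result.

**Theorem 5.1 (Duration of Phase 2a).** There is $\eta=\eta(K)>0$ such that, if $\|x^*\|_S\le\eta$, the chain started anywhere in $\mathcal Z$ leaves $\mathcal Z$ within $Cd\log d$ steps with probability at least $1-Cd^{-0.01}$.

In both sections, $x\in\mathcal Z$ and $\|x^*\|_S\le\eta$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\eta\to0$ and $d\to\infty$. Constants do not depend on $\eta$.

By (5.1), $v=x^*+o(1)$ and $\lambda=4/\pi-1+o(1)\in[1/4,1/3]$. By Lemma 2.1, $u$ and $p$ are asymptotically independent standard normals. Hence $\kappa$ and $\kappa_0:=1-c_0\mathbb Eb$ both equal $1-2/\pi+o(1)>1/3$. Define

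$$B=c_0(M-\mathbb Eb\cdot I)(I-vv^T),\qquad R=G-c_0Mx=\mathbb E[b(\sigma-c_0p)a].$$

Then $B$ is symmetric, $\|B\|_{\rm op}=o(1)$ and $\|B\|_{\rm HS}\lesssim1$. Moreover,

$$\mathcal Ls=\lambda s+\langle v,R\rangle.\tag{5.2}$$

### 5.1 Fourier representation of the error

For $\omega>0$, let

$$g^0_\omega(p)=\cos\omega p-e^{-\omega^2/2},\qquad g^1_\omega(p)=\sin\omega p-\omega e^{-\omega^2/2}p.$$

Both functions satisfy $\|g^{(j)}\|_\infty\le2\omega^j$ for $j\ge1$, and

$$g''-pg'=-(\omega^2+\omega\partial_\omega)g.\tag{5.3}$$

We track three families of functions of $x$:

$$\phi_\omega=\mathbb E[b\,g^0_\omega(p)],\qquad V_\omega=\mathbb E[b\,g^1_\omega(p)\,a],\qquad U_\omega=\mathbb E[b\langle a,v\rangle g^0_\omega(p)\,a].$$

Let $Z$ denote any one of them, and let $Z'_\omega$ be its Jacobian in $x$. Then $\|Z_\omega\|\lesssim\min(1,\omega^2)$ and $\|Z_\omega'\|_{\rm op}\lesssim\omega$.

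We have $(g^1_\omega)'=\omega g^0_\omega$ and $(g^0_\omega)'=-\omega(g^1_\omega+\omega e^{-\omega^2/2}p)$. Together with (2.2), this gives

$$\|\phi'_\omega\|^2\lesssim\omega^2,\qquad\|V'_\omega\|_{\rm HS}^2\lesssim\omega^2(1+d\phi_\omega^2),\qquad\|U'_\omega\|_{\rm HS}^2\lesssim\omega^2\big(1+d\|V_\omega\|^2+d\omega^2e^{-\omega^2}s^2\big).\tag{5.4}$$

Fix $\Omega=d^{0.29}$ and the measure $dm=\omega^{-2}e^{-\omega^2/(2\Omega^2)}d\omega$ on $(0,\infty)$. For each fixed $j\ge2$, we have $\int\omega^jdm\lesssim\Omega^{j-1}$. Put

$$\mathcal I(Z)=\int\|Z_\omega\|^2dm,\qquad\mathcal D(Z)=\int(1+\omega^2)\|Z_\omega\|^2dm,\qquad\mathcal E=\mathcal D(\phi)+\mathcal D(V)+\|Bx\|^2.$$

Thus $\mathcal I(Z)\lesssim1$ and $\mathcal D(Z)\lesssim\Omega$. These quantities control the sign function through

$$f_t(p):=\operatorname{erf}\Big(\frac{tp}{\sqrt2}\Big)-\frac{c_0tp}{\sqrt{1+t^2}}=\frac2\pi\int_0^\infty g^1_\omega(p)\,e^{-\omega^2/(2t^2)}\frac{d\omega}\omega,\tag{5.5}$$

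which satisfies

$$|\sigma-c_0p-f_t(p)|\le e^{-t^2p^2/2}+|p|/t^2.\tag{5.6}$$

**Lemma 5.2 (Size of the error).** We have

$$\|R\|^2\lesssim\mathcal E+d^{-0.54},\qquad\|D\|^2+(\kappa-\kappa_0)^2\lesssim\mathcal E+s^2+d^{-0.54}.$$

*Proof.* By (5.5) and Cauchy–Schwarz, $\|\mathbb E[bf_\Omega(p)a]\|^2\lesssim\mathcal D(V)$. Next,

$$\mathbb E\big[be^{-\Omega^2p^2/2}\big]=\frac{c_0}\Omega\int_0^\infty e^{-\omega^2/(2\Omega^2)}\,\mathbb E[b\cos\omega p]\,d\omega\lesssim\frac1\Omega+\sqrt{\frac{\mathcal D(\phi)}\Omega}.$$

For a unit vector $e$, split according to whether $|\langle a,e\rangle|\le d^{0.02}$. By (A),

$$\mathbb E\big[b|\langle a,e\rangle|e^{-\Omega^2p^2/2}\big]\lesssim d^{-0.27}+\sqrt{\mathcal D(\phi)}+(d^{0.02})^{-14}.$$

The bound on $R$ now follows from (5.6).

The vector $G_1=G-(1-\kappa_0)x$ equals $Bx+(\lambda+\kappa_0)sv+R$. We have $\kappa-\kappa_0=-\langle G_1,x\rangle+O(|r^2-1|)$ and $D=G_1+(\kappa-\kappa_0)x$. This proves the second bound. ∎

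### 5.2 Drift inequalities

**Lemma 5.3 (Dissipation).** For a suitable constant $A_1$, the function $Q=A_1\mathcal I(\phi)+\mathcal I(V)+\|Bx\|^2$ satisfies

$$\mathcal LQ\le-\tfrac15\mathcal E+o(1)s^2+Cd^{-0.54}.$$

In addition, $\mathcal L\mathcal I(U)\le-\frac14\mathcal D(U)+C(\mathcal E+s^2+d^{-0.54})$.

*Proof.* Apply Lemma 2.3 to $Z_\omega$ tested against unit vectors, and use (5.3). This gives

$$\mathcal LZ_\omega=-\kappa(\omega^2+\omega\partial_\omega)Z_\omega+Z'_\omega D+O(\omega^2/\sqrt d+\omega^4/d).$$

Lemma B.1 gives

$$\Gamma Z_\omega\lesssim\big(\|Z'_\omega\|_{\rm HS}^2+\omega^4\|Z_\omega\|+\omega^2\big)/d+\omega^6/d^2.$$

Integration by parts gives $-\int\omega\,\partial_\omega\|Z_\omega\|^2dm\le-\mathcal I(Z)$, with vanishing boundary terms. Now integrate the identity $\mathcal L\|Z_\omega\|^2=2\langle Z_\omega,\mathcal LZ_\omega\rangle+\Gamma Z_\omega$. Young's inequality, $\kappa>1/3$ and $\Omega/d+\Omega^5/d^2\lesssim d^{-0.55}$ yield

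$$\mathcal L\mathcal I(Z)\le-\frac14\mathcal D(Z)+C\int\Big(\frac{\|Z'_\omega D\|^2}{1+\omega^2}+\frac{\|Z'_\omega\|_{\rm HS}^2}d\Big)dm+Cd^{-0.55}.\tag{5.7}$$

The first term of the integral contributes $O(\|D\|^2)$. With (5.4) and Lemma 5.2, this proves the claim for $U$.

For $Z\in\{\phi,V\}$ we need a better bound on that term. For unit vectors $e\perp x$ and $e'$,

$$\phi'_\omega e=-\omega\,\mathbb E[b\sin(\omega p)\langle a,e\rangle],\qquad\langle V'_\omega e,e'\rangle=\omega\,\mathbb E[b\,g^0_\omega(p)\langle a,e\rangle\langle a,e'\rangle].$$

Decompose $e'$ along $x$ and $x^\perp$. By Lemma 2.1, $p$ is asymptotically independent of $b$ and the marginals orthogonal to $x$, taken jointly. The functions $\sin\omega p$, $g^0_\omega(p)$ and $pg^0_\omega(p)$ have Gaussian mean zero. Therefore

$$\big\|Z'_\omega|_{x^\perp}\big\|_{\rm op}=o(1)\qquad\text{locally uniformly in }\omega\in(0,\infty).\tag{5.8}$$

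By (2.1), $|\langle D,x\rangle|\lesssim d^{-1/3}$. Dominated convergence now bounds the contribution of the first term by $o(1)\|D\|^2+Cd^{-2/3}$. By (5.4), the second term contributes $O(\Omega/d)$ for $\phi$ and $O(\mathcal D(\phi)+\Omega/d)$ for $V$.

Finally,

$$\mathcal L\|Bx\|^2=-2\kappa\|Bx\|^2+2\langle Bx,BD\rangle+O(1/d)\le-\tfrac14\|Bx\|^2+o(1)\|D\|^2+C/d.$$

Choose $A_1$ large enough to absorb the term $O(\mathcal D(\phi))$. Add the three inequalities and apply Lemma 5.2. ∎

By (5.2), $\mathcal Ls^2\ge s^2/4-4\|R\|^2$. Hence, for a large constant $A_2$, the function $Y=s^2-A_2Q$ satisfies

$$\mathcal LY\ge\tfrac18(s^2+\mathcal E)-Cd^{-0.54}.\tag{5.9}$$

Lemma B.2 shows that

$$\Gamma Y\lesssim d^{-0.71}(s^2+\mathcal E)+d^{-1.26}.\tag{5.10}$$

**Lemma 5.4 (Growth once the signal dominates).** Suppose that $x_0\in\mathcal Z$ and $Y(x_0)\ge y:=d^{-0.52}$. With probability at least $1-Cd^{-0.19}$, the chain leaves $\mathcal Z$ within $Cd\log d$ steps.

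*Proof.* Stop the chain when it leaves $\mathcal Z$ or when $Y<y/2$. Before then $s^2\ge y/2$, so (5.9) and (5.10) give $\mathcal LY\ge Y/16$ and $\Gamma Y\lesssim d^{-0.71}\mathcal LY$.

Write the Doob decomposition as $Y(x_k)=Y(x_0)+A_k+X_k$. The predictable part $A$ is increasing, and the martingale $X$ has predictable variance at most $Cd^{-0.71}A_k$. For $j\ge0$, stop $X$ just before $A$ exceeds $2^jy$. Doob's inequality gives

$$\mathbb P\big(\exists k:\ A_k\le2^jy,\ |X_k|\ge2^{j-2}y\big)\lesssim2^{-j}d^{-0.19}.$$

Outside these events, $Y(x_k)\ge(y+A_k)/2$ for all $k$. So $Y$ never falls below $y/2$, and $y+A_k$ grows by a factor of at least $1+1/(32d)$ per step inside $\mathcal Z$. Since $Y\le1$ on $\mathcal Z$, the lemma follows. ∎

## 6 Phase 2a: Small ball probability argument via a corrector

It remains to bring $Y$ up to $d^{-0.52}$. Our bound on the error in (5.2) is much larger than $d^{-1/2}$, so we cancel this error by adding a correction to $s$.

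### 6.1 The corrector

Let $\Theta(t)$ be the multiple of $(t^2/(1+t^2))^{\lambda/(2\kappa_0)}$ with $\Theta(\sqrt d)=1$. Define

$$F(p)=\frac1{\kappa_0}\int_0^{\sqrt d}\frac{f_t(p)\,\Theta(t)}{t(1+t^2)}\,dt,\qquad w=b\langle a,v\rangle,\qquad W(x)=\mathbb E[wF(p)].$$

Direct differentiation gives $f_t''-pf_t'=-t(1+t^2)\partial_tf_t$. Integrating by parts in $t$ yields

$$\kappa_0(F''-pF')=\lambda F-f_{\sqrt d}.\tag{6.1}$$

Differentiating under the integral gives

$$|F'|+|F''|\lesssim1,\qquad|F'''|\lesssim\sqrt d,\qquad|F^{(4)}(p)|\lesssim\int_0^{\sqrt d}te^{-t^2p^2/4}dt\lesssim\frac d{1+dp^2}.\tag{6.2}$$

For $F''$ we used $\int_0^\infty|p|e^{-t^2p^2/2}dt\lesssim1$.

By (5.5), $F=\int_0^\infty\psi(\omega)g^1_\omega\,d\omega/\omega$, where

$$0\le\psi(\omega)\lesssim\int_0^\infty\frac{e^{-\omega^2/(2t^2)}}{t(1+t^2)}\,dt\lesssim\min(\omega^{-1/4},\omega^{-2}).$$

Thus $W=\int\psi\,\langle v,V_\omega\rangle\,d\omega/\omega$ and $\nabla W=\int\psi\,U_\omega\,d\omega$. Split these integrals at $\Omega$ and apply Cauchy–Schwarz on $(0,\Omega)$. With $\mathcal E_1=\mathcal E+\mathcal D(U)$, we obtain

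$$W^2+\|\nabla W\|^2\lesssim\mathcal E_1+\Omega^{-2}.\tag{6.3}$$

Also $U_\omega=V'_\omega v/\omega$, and $v$ is within $o(1)$ of $x^\perp$. So (5.8) and dominated convergence give $\|\nabla W\|=o(1)$.

The discontinuity of the sign function leaves an error that we measure by

$$\ell(x)=\mathbb E\Big[\frac{\bar w\sqrt d}{1+dp^2}\Big],\qquad\bar w=|w|\,\mathbf 1\{d/2\le\|a\|^2\le2d\}.$$

**Lemma 6.1 (The corrected coordinate).** We have

$$|\mathcal L(s+W)-\lambda(s+W)|\lesssim\mathcal E_1+s^2+(1+\ell)/\sqrt d.$$

Moreover, $X=d[(s+W)(x+\Delta)-(s+W)(x)]$ satisfies $\operatorname{Var}X\ge c$ and $\mathbb EX^4\le C$.

*Proof.* Apply Lemma 2.3 to $W$. For $|t|\le|h|$, the numbers $1+dp'^2$ and $1+d(p'+t)^2$ are within a factor $2(1+dh^2)$ of each other. Hence (6.2) gives

$$\mathrm{Rem}\lesssim\mathbb E\Big[\frac{|w|(1+\|a\|^6/d^3)}{1+dp^2}\Big]\lesssim\frac{1+\ell}{\sqrt d}.$$

In the last step we applied Cauchy–Schwarz on the event $\|a\|^2\notin[d/2,2d]$, which has probability $O(1/d)$. In the same way, (5.6) gives $\mathbb E[wf_{\sqrt d}(p)]=\langle v,R\rangle+O((1+\ell)/\sqrt d)$. By (6.1),

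$$\mathcal LW=\frac\kappa{\kappa_0}\big(\lambda W-\langle v,R\rangle\big)+\langle\nabla W,D\rangle+O\Big(\frac{1+\ell}{\sqrt d}\Big).$$

Add (5.2). The remaining terms are at most $C|\kappa-\kappa_0|(|W|+\|R\|)+\|\nabla W\|\|D\|$. Lemma 5.2 and (6.3) bound them as claimed.

The Hessian of $W$ is bounded in operator norm, so

$$X=\xi\langle a,v+\nabla W\rangle+O(\xi^2\|a\|^2/d).$$

This bounds the fourth moment. For a small constant $t>0$, consider the two events

$$\{t<\xi<2t,\ \ \pm\langle a,v+\nabla W\rangle>1,\ \ \|a\|^2\le2d\}.$$

On them, $\pm X\ge t/2$ respectively. Each has probability at least $c$, because $v+\nabla W=x^*+o(1)$ and $(u,p)$ is asymptotically standard Gaussian. This bounds the variance from below. ∎

The next lemma will bound time averages of $\ell$.

**Lemma 6.2 (Occupation estimate).** There is a function $H$ on $\mathbb R^d$ with $0\le H(x)\le C\|x\|$ such that, on $\mathcal Z$,

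$$\mathcal LH\ge c\ell-C,\qquad\Gamma H\lesssim(1+\ell)/\sqrt d.$$

*Proof.* Let $\Lambda(p)=\int_0^p\arctan(\sqrt d\,t)\,dt$ and $H=\mathbb E[\bar w\Lambda(p)]$. Then $\|\nabla H\|\lesssim1$ and $\ell=\mathbb E[\bar w\Lambda''(p)]$. By the comparison in the preceding proof, the remainder $J=H(x+\Delta)-H(x)-\langle\nabla H,\Delta\rangle$ satisfies

$$\mathbb E'\Big[\bar w(a')\Lambda''(p')\frac{h^2}{1+dh^2}\Big]\lesssim J\lesssim\mathbb E'\big[\bar w(a')\Lambda''(p')h^2(1+dh^2)\big].$$

By Paley–Zygmund, $\mathbb P(|\langle a,e\rangle|\ge1/2)\ge c_1$ for every unit vector $e$. The limit law of $|\xi|=\big||u|-|p|\big|$ has no atom at zero. So $\mathbb P(|\xi|\le c_2)\le c_1/2$ for some $c_2>0$.

For each $a'$ with $\|a'\|^2\ge d/2$, the mean of $dh^2/(1+dh^2)$ is therefore at least $c$. This gives $d\,\mathbb EJ\ge c\ell$, and hence the drift bound. Minkowski's inequality gives $\|J\|_2\lesssim\ell/d$, so $\Gamma H\lesssim(1+\ell^2)/d$. Finally, $\ell\lesssim\sqrt d$. ∎

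### 6.2 Proof of Theorem 5.1

Let $\tau$ be the first time at which $x_k\notin\mathcal Z$ or $Y(x_k)\ge d^{-0.52}$. By Lemma 5.4 and the strong Markov property, it suffices to bound $\tau$.

*Step 1: the quadratic error.* Before $\tau$ we have $s^2\lesssim\mathcal E+d^{-0.52}$. Let $Q_1=Q+c'\mathcal I(U)$ with a small constant $c'$. Lemma 5.3 gives, before $\tau$,

$$\mathcal LQ_1\le-c\mathcal E_1+Cd^{-0.52},\qquad Q_1\lesssim\min(1,\mathcal E_1).$$

Since $Q_1\ge0$ everywhere, the numbers $q_k=\mathbb E[Q_1(x_k);\tau>k]$ satisfy

$$q_{k+1}\le q_k-\frac cd\,\mathbb E[\mathcal E_1(x_k);\tau>k]+Cd^{-1.52}.$$

Hence $q_{n_0}\lesssim d^{-0.52}$ for some $n_0\lesssim d\log d$.

Consider the next $j_*=\lceil C_*\log d\rceil$ blocks of $d$ steps, where $C_*$ is chosen below. Put $n_1=n_0+j_*d$. Sum the last inequality and apply Markov's inequality. With probability at least $1-d^{-0.01}$,

$$\frac1d\sum_{n_0\le k<n_1\wedge\tau}\sqrt d\,\mathcal E_1(x_k)\le1.\tag{6.4}$$

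*Step 2: the occupation error.* Since $\mathcal Lr^2\le C$, we have $\mathbb EH(x_{n_1\wedge\tau})=O(\log d)$. Lemma 6.2 then gives $\mathbb E\sum_{k<n_1\wedge\tau}\ell(x_k)=O(d\log d)$. So the martingale part of $H(x_{k\wedge\tau})$ has variance $O(d^{-1/2}\log d)$ at time $n_1$.

With probability at least $1-d^{-0.4}$, this martingale stays in $[-1,1]$ up to time $n_1$. On that event, Lemma 6.2 gives

$$\frac1d\sum_{k\in\text{block}}\ell(x_k)\le C\tag{6.5}$$

for every block that ends before $\tau$. This constant does not depend on $C_*$.

*Step 3: the block recursion.* Put $\zeta_j=\sqrt d\,(s+W)(x_{n_0+jd})$. By Lemma 6.1, over a block that ends before $\tau$,

$$\zeta_{j+1}=\vartheta\zeta_j+\mu_j+e_j,\qquad\vartheta=(1+\lambda/d)^d\in[5/4,2].$$

Here $e_j$ collects the drift errors. Under (6.4) and (6.5), $|e_j|\le C_1$, with $C_1$ independent of $C_*$.

The term $\mu_j$ is $d^{-1/2}$ times a sum of $d$ martingale differences. Their conditional variances lie in $[c,C]$, and their conditional fourth moments are at most $C$. From time $\tau$ on, replace these differences by independent random signs, so that $\mu_j$ is always defined.

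Stop this normalized sum when its predictable variance first reaches $c$. By the martingale central limit theorem, the stopped sum converges in law to $N(0,c)$, uniformly in the past. The rest of the sum has conditional mean zero and bounded variance. So for every fixed $t$ and large $d$,

$$\mathbb P(\mu_j\ge t\mid\text{past})\ge c(t)>0.\tag{6.6}$$

*Step 4: the small ball bound.* Let $\chi(z)=\min(1,t_0/|z|)$ for a large constant $t_0\ge16C_1$. We claim that, for all $z$,

$$\mathbb E\Big[\sup_{|e|\le C_1}\chi(\vartheta z+\mu_j+e)\ \Big|\ \text{past}\Big]\le(1-c)\chi(z).$$

If $|z|\le t_0$, the supremum is at most $1/2$ when $\mu_j\ge5t_0$, so (6.6) applies. If $|z|>t_0$, the supremum is at most $\frac89\chi(z)$ unless $|\mu_j|>|z|/16$. That event has probability at most $C/z^2\le C\chi(z)/t_0^2$. This proves the claim.

Let $\mathcal A_j$ be the event that $\tau>n_0+jd$ and $|e_i|\le C_1$ for all $i<j$. The claim gives $\mathbb E[\chi(\zeta_j);\mathcal A_j]\le(1-c)^j$. On $\mathcal A_j$ we have $|\zeta_j|\lesssim\sqrt d$. Therefore

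$$\mathbb P(\mathcal A_{j_*})\le C\sqrt d\,(1-c)^{j_*}\le1/d$$

when $C_*$ is large. Together with Steps 1 and 2, this gives $\mathbb P(\tau>n_1)\lesssim d^{-0.01}$. ∎

## 7 Phase 2b: Approximation by the Gaussian drift

**Proposition 7.1 (Entering the basin).** Fix $\gamma\in(0,1)$, and allow constants to depend on $\gamma$. If $\|x^*\|_S$ is small enough, there is an integer $n$ with $5d\log d\le n\le Cd\log d$ such that, whenever $\|x_0\|\le d$,

$$\mathbb P\big(\Psi(x_k)\le\gamma\text{ for all }n\le k\le2n\big)\ge1-Cd^{-0.01}.$$

*Proof.* Let $\rho=\langle x,x^*\rangle$. For standard Gaussians $(u,p)$ with correlation $\rho$, the drift $\mathbb E[\sigma|u|u]-\rho$ equals

$$\beta(\rho)=\frac2\pi\Big(\arcsin\rho+\rho\sqrt{1-\rho^2}\Big)-\rho,$$

as computed in [18]. This function is odd, strictly concave on $[0,1]$, and zero at $0$ and $1$. It is therefore positive on $(0,1)$.

Fix $\eta$ from Theorem 5.1. By Lemma 2.1, there is $\eta'\le\eta$ such that

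$$\operatorname{sign}(\rho)\,\mathcal L\rho\ge c\qquad\text{when }\eta/4\le|\rho|\le1-\gamma/8,\tag{7.1}$$

provided that $\|x\|_S$, $\|x^*\|_S$ and $|r-1|$ are at most $\eta'$. Take $\epsilon,T_0$ from Proposition 4.2 applied with $\eta'$. We require $\|x^*\|_S\le\min(\epsilon,\eta')$. By (5.1), we may also require $\|v-x^*\|\le\eta/4$.

After $\lceil5d\log d\rceil$ steps, Lemma 3.1 gives $|r^2-1|\le d^{-2/5}$ with probability at least $1-Cd^{-1/5}$. By Lemma 3.2, the next $Ld\log d$ steps are then $\epsilon$-regular with probability at least $1-d^{-1/10}$. On this event, $\|x_k\|_S\le\eta'$ after the first $T_0d$ of these steps.

By Theorem 5.1, with probability at least $1-Cd^{-0.01}$ the chain is outside $\mathcal Z$ at some time within the next $Cd\log d$ steps. On a regular trajectory this forces $|s|>\eta$, and hence $|\rho|\ge\eta/2$.

The martingale part of $\rho$ is bounded by $d^{-1/3}$, and its drift per step is $O(1/d)$. By (7.1), after $O(d)$ further steps we have $|\rho|\ge1-\gamma/4$ for the rest of the regular trajectory. There $\Psi=r^2+1-2|\rho|\le\gamma$. None of these durations depends on $L$, so we can choose $L$ large enough to cover time $2n$. ∎

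## 8 Linear convergence in Phase 3 and proof of Theorem 1.2

**Lemma 8.1 (Local contraction).** There is $\gamma=\gamma(K)\in(0,1)$ such that, if $\|x^*\|_S$ is small enough, then $\mathcal L\Psi\le-\Psi/2$ on $\mathcal B=\{\Psi\le\gamma\}$.

*Proof.* Changing the sign of $x^*$ if necessary, write $x=x^*+y$ with $\|y\|^2=\Psi(x)$. Let $q=\langle a,y\rangle$. Then $|\xi|\le|q|$, and $\xi=-q$ unless $|u|\le|q|$. Hence

$$\mathcal L\Psi\le2\mathbb E\xi q+\mathbb E\xi^2\|a\|^2/d\le\Big(-1+C\,\mathbb P(|u|\le|q|)^{1/2}+C/\sqrt d\Big)\|y\|^2.$$

The probability is at most $\mathbb P(|u|\le\gamma^{1/4})+\gamma^{1/2}$. By Lemma 2.1, this is small when $\gamma$ and $\|x^*\|_S$ are small. ∎

*Proof of Theorem 1.2.* Take $\gamma$ from Lemma 8.1 and $n$ from Proposition 7.1. Let $\tau$ be the first time outside $\mathcal B$. By Lemma 8.1,

$$\Big(1-\frac1{2d}\Big)^{-(k\wedge\tau)}\Psi(x_{k\wedge\tau})\quad\text{is a supermartingale.}\tag{8.1}$$

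We first show that

$$\mathbb E\Psi(x_k)\lesssim\Psi(x_0)\qquad\text{for all }k\text{ and }x_0.\tag{8.2}$$

We have $\Psi\le1+r^2$ everywhere and $\Psi\gtrsim1+r^2$ outside $\mathcal B$. So Lemma 3.1 proves (8.2) for $x_0\notin\mathcal B$. For $x_0\in\mathcal B$, combine this with (8.1) and the strong Markov property at $\tau$.

Next let $x_0\notin\mathcal B$. If $\|x_0\|\le d$, split according to the event in Proposition 7.1. Use Lemma 8.1 on that event, and Cauchy–Schwarz with Lemma 3.1 on its complement. This gives

$$\mathbb E\Psi(x_{2n})\le e^{-n/(2d)}+Cd^{-0.005}\lesssim d^{-0.005}\Psi(x_0).$$

If $\|x_0\|>d$, Lemma 3.1 alone gives $\mathbb E\Psi(x_{2n})\lesssim1+e^{-n/d}r_0^2\lesssim\Psi(x_0)/d$. In both cases, (8.2) yields

$$\mathbb E\Psi(x_k)\lesssim d^{-0.005}\Psi(x_0)\qquad\text{for }k\ge2n,\ x_0\notin\mathcal B.\tag{8.3}$$

Now let $x_0\in\mathcal B$. On $\{\tau\le2n\}$, apply (8.3) from time $\tau$. On $\{\tau>2n\}$, apply (8.2) from time $2n$. By (8.1),

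$$\mathbb E\Psi(x_{4n})\lesssim\big(d^{-0.005}+e^{-n/d}\big)\Psi(x_0).$$

Thus $\mathbb E\Psi(x_{4n})\le d^{-0.004}\Psi(x_0)$ for every $x_0$. Iterate this bound and use (8.2) for the remaining steps. Since $n\lesssim d\log d$, we obtain (1.2).

For $T$ as in the theorem, (1.2) gives $\mathbb E\Psi(x_T)\le\gamma\delta$. Start the supermartingale (8.1) at time $T$. By the maximal inequality, it stays at most $\gamma$ forever with probability at least $1-\delta$. On that event the chain never leaves $\mathcal B$, and (1.3) holds. ∎

## 9 Conclusion and discussion

Online SGD with step size $1/d$ converges from every initialization without rotation invariance, independent coordinates or a density. We close with the limits of this result.

### 9.1 Small step sizes fail

The theorem in [18] also covers step sizes $\eta_0/d$ with a small constant $\eta_0$. That version does not extend to our setting.

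**Proposition 9.1.** Let $a$ be uniform on $\{\pm1\}^d$ and $\|x^*\|=1$. Suppose that $\|x^*\|_\infty$ and $\eta_0$ are below a suitable absolute constant. Then the population loss has a local minimum within $1/10$ of $c_0e_1$. Moreover, SGD with step size $\eta_0/d$ started at $c_0e_1$ stays within $1/10$ of that point for $d^{3/2}$ steps, with probability at least $1-C/\sqrt d$.

*Proof.* Let $y=x-c_0e_1$ with $\|y\|\le t$, where $t\le1/10$ is a small constant. Then $\sigma=\langle a,e_1\rangle$ except with probability $O(t^8)$, so $\|G(x)-Me_1\|\lesssim t^2$. By (5.1) and Theorem 1.3(3), we can therefore ensure that $\|G(x)-c_0e_1\|\le t/4$.

It follows that $\langle G(x)-x,y\rangle\le-\|y\|^2/2$ for $t/2\le\|y\|\le t$. The loss thus decreases inward at the boundary of the ball $\|y\|\le t$, and has a minimum in its interior.

For the chain with step size $\eta_0/d$, we have $\mathcal L\|y\|^2\le-\eta_0t^2/4+C\eta_0^2\le0$ on this annulus. On the whole ball, $\mathcal L\|y\|^2\lesssim1$ and $\Gamma\|y\|^2\lesssim1/d$. To leave the ball, the martingale part of $\|y\|^2$ must therefore oscillate by at least $t^2/2$. Stopped at the exit time, it has variance $O(d^{-1/2})$ after $d^{3/2}$ steps. Doob's inequality finishes the proof. ∎

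### 9.2 Optimality of the running time

Take the spherical law and a unit vector $x_0\perp x^*$. The drift formula of [18] gives $|\mathcal L\rho|\lesssim|\rho|$ for $1/2\le r\le2$, so $\mathcal L\rho^2\lesssim\rho^2+1/d$ there. The chain stopped on leaving this range thus has $\mathbb E\rho_k^2\lesssim e^{Ck/d}/d$. By Lemma 3.2, it stays in the range for $d\log d$ steps with high probability. Hence $cd\log d$ steps are necessary.

### 9.3 Remaining questions

The constants in Theorem 1.2 come from compactness and are not explicit, and we have not optimized the exponent 16. We do not treat noisy or complex measurements. For a given law, it would be useful to characterize the recoverable signals whose Stein seminorm is not small.

## Appendix A: Properties of the Stein seminorm

*Proof of Lemma 2.1.* Let $z$ and $y$ be fixed linear combinations of the $z_i$ and of the $y_j$ respectively. By symmetry, $a$ has characteristic function $\varphi(w)=\mathbb E\cos\langle a,w\rangle$. Uniformly for $t\in[0,1]$,

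$$\frac d{dt}\varphi(y+tz)=-\langle z,S(y+tz)\rangle-\langle z,y+tz\rangle\varphi(y+tz)=-t\|z\|^2\varphi(y+tz)+o(1).$$

Hence $\varphi(y+z)=e^{-\|z\|^2/2}\varphi(y)+o(1)$. This identifies the limiting characteristic function. ∎

*Proof of Lemma 2.2.* Since $\|S(w)\|\le1+\|w\|$, the points with $\|w\|>1/\epsilon$ contribute at most $\epsilon\|x\|$ to the supremum. So let $\|w\|\le1/\epsilon$. Let $z\sim N(0,t^2I/d)$ with $t^2=2/(\gamma\epsilon^2)$. In this proof, implicit constants also depend on $\epsilon$ and $\gamma$.

By (2.2), the Jacobian of $S$ at $y$ has Hilbert–Schmidt norm at most $K+\|y\|$. The Gaussian Poincaré inequality gives $\mathbb E\|S(w+z)-\mathbb ES(w+z)\|^2=O(1/d)$. Gaussian integration gives

$$\mathbb ES(w+z)=\mathbb E\Big[e^{-t^2\|a\|^2/(2d)}\big((1+t^2/d)\,a\sin\langle a,w\rangle-w\cos\langle a,w\rangle\big)\Big].$$

By (2.2) and $\operatorname{Var}\|a\|^2\lesssim d$, this equals $e^{-t^2/2}S(w)+O(d^{-1/2})$. So, for large $d$, the point $w+z$ lies with probability at least $1/2$ in

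$$\mathcal A_w=\{y:\ \|e^{t^2/2}S(y)-S(w)\|<\epsilon/2\}.$$

The likelihood ratio of $w+z$ with respect to $z$ has second moment $e^{d\|w\|^2/t^2}$. By Cauchy–Schwarz, $\mathbb P(z\in\mathcal A_w)\ge\frac14e^{-\gamma d/2}$.

If the vectors $S(w_j)$ are $\epsilon$-separated, then the sets $\mathcal A_{w_j}$ are disjoint. There are therefore at most $4e^{\gamma d/2}$ of them. Take a maximal such family and normalize its nonzero members to form $\mathcal N$, adding an arbitrary unit vector if there are none. Each $S(w)$ is within $\epsilon$ of some $S(w_j)$, and then $\|S(w_j)\|\le2(1+\|w\|)^2$. The claimed inequality follows. ∎

*Proof of Theorem 1.3.* We may assume $\varepsilon<1$. For part 1, apply Lemma 2.2 with $\epsilon=\varepsilon/2$ and $\gamma=\varepsilon^2/64$. A uniform unit vector $x$ satisfies $\mathbb P(|\langle x,e\rangle|>\varepsilon/4)\le2e^{-\varepsilon^2d/32}$. Take a union bound over $\mathcal N$.

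Under rotation invariance, $\|\cdot\|_S$ is constant on the sphere. So part 2 follows from part 1.

For part 3, $S(w)$ is the imaginary part of $\mathbb E[e^{i\langle a,w\rangle}(a-iw)]$. Here let $a_j$ denote the $j$th coordinate of $a$. By independence and Taylor's theorem,

$$|S(w)_j|\le\big|\mathbb E[e^{ia_jw_j}(a_j-iw_j)]\big|\le\big(1+\tfrac12\mathbb E|a_j|^3\big)w_j^2.$$

Hence $|\langle x,S(w)\rangle|\lesssim\|x\|_\infty\|w\|^2$. ∎

## Appendix B: One-step calculations

*Proof of Lemma 2.3.* Expand $g(p'+h)$ to third order. By (2.1), the first-order term contributes $\langle\nabla\Phi,D\rangle-\kappa\mathbb E[wpg'(p)]$.

Put $\Sigma=\mathbb E\xi^2aa^T$. The second-order term is $\frac1{2d}\mathbb E[wg''(p)\,a^T\Sigma a]$. By (2.2), $\|\Sigma-2\kappa I\|_{\rm HS}\lesssim1$. Together with (B), this gives $\|a^T\Sigma a/d-2\kappa\|_2\lesssim d^{-1/2}$.

The third-order term is

$$\frac1{6d^2}\big\langle\mathbb E[wg'''(p)a^{\otimes3}],\ \mathbb E[\xi^3a^{\otimes3}]\big\rangle,$$

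which is $O(\|g'''\|_\infty/d)$ by (2.2). The Taylor remainder is at most $\mathrm{Rem}$. The bound on $\mathrm{Rem}$ follows from $\mathbb E[h^4\mid a']\lesssim\|a'\|^4/d^4$. ∎

**Lemma B.1.** For $Z\in\{\phi,V,U\}$ and $r\le2$,

$$\Gamma Z_\omega\lesssim\big(\|Z'_\omega\|_{\rm HS}^2+\omega^4\|Z_\omega\|+\omega^2\big)/d+\omega^6/d^2.$$

*Proof.* Write $Z_\omega=\mathbb E[\mathbf wg(p)]$, where $\mathbf w$ is $b$, $ba$ or $b\langle a,v\rangle a$. Taylor's theorem gives

$$Z_\omega(x+\Delta)-Z_\omega(x)=Z'_\omega\Delta+\tfrac12\|\Delta\|^2\,\mathbb E[\mathbf wg'']+\frac{\xi^2}{2d^2}X+O(\omega^3\|\Delta\|^3),$$

where $X=\mathbb E'[\mathbf w(a')g''(p')\,a^T(a'a'^T-I)a]$.

The first term contributes $O(\|Z_\omega'\|_{\rm HS}^2/d)$ to $\Gamma Z_\omega$, and the last contributes $O(\omega^6/d^2)$. For the second, use

$$\|\mathbb E\mathbf wg''\|\lesssim\omega^2\big(\|Z_\omega\|+(1+\omega)e^{-\omega^2/2}\big).$$

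Its contribution is $O((\omega^4\|Z_\omega\|+\omega^2)/d)$.

It remains to treat $X$. Its mean is $\mathbb E[\mathbf wg''(\|a\|^2-d)]$, which has norm $O(\omega^2\sqrt d)$. Each coordinate of $X$ is a quadratic form in $a$. By (B) and (2.2), their variances sum to $O(\omega^4\mathbb E\|\mathbf w\|^2)=O(\omega^4d)$. Also $\|X\|\lesssim\omega^2\|a\|^2$ pointwise. Hence

$$\mathbb E\xi^4\|X\|^2\le(\mathbb E\|X\|^2)^{1/2}(\mathbb E\xi^8\|X\|^2)^{1/2}\lesssim\omega^4d^{3/2}.$$

This term contributes $O(\omega^4d^{-3/2})$, and $\omega^4d^{-3/2}\le\omega^2/d+\omega^6/d^2$. ∎

**Lemma B.2.** The bound (5.10) holds on $\mathcal Z$.

*Proof.* Directly, $\Gamma s^2+\Gamma\|Bx\|^2\lesssim(s^2+\|Bx\|^2)/d+d^{-3}$.

Let $Z\in\{\phi,V\}$. The increment of $Z_\omega$ is $Z'_\omega\Delta+O(\omega^2\|\Delta\|^2)$. So the increment of $\mathcal I(Z)$ is bounded in absolute value by a constant times

$$|\langle y,\Delta\rangle|+\|\Delta\|^2\int\omega^2\|Z_\omega\|\,dm+\Delta^TP\Delta+\Omega^3\|\Delta\|^4,$$

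where $y=\int Z_\omega'^TZ_\omega\,dm$ and $P=\int Z_\omega'^TZ'_\omega\,dm$.

By Cauchy–Schwarz, both $\|y\|$ and $\int\omega^2\|Z_\omega\|dm$ are $O(\sqrt{\Omega\mathcal E})$. The first two terms thus contribute $O(\Omega\mathcal E/d)$ to $\Gamma\mathcal I(Z)$.

The matrix $P$ is positive semidefinite, and (5.4) gives $\operatorname{tr}P\lesssim d\mathcal E+\Omega$. Minkowski's inequality in an eigenbasis gives $\|\Delta^TP\Delta\|_2\lesssim\operatorname{tr}P/d^2$. Since $\mathcal E\lesssim\Omega$, the third term contributes $O(\Omega\mathcal E/d+\Omega^2/d^3)$.

The fourth term contributes $O(\Omega^6/d^3)$. Finally, $\Omega/d=d^{-0.71}$ and $\Omega^6/d^3=d^{-1.26}$. ∎

## Appendix C: Concentration inequalities

We use the following case of Tikhomirov's theorem [19, Corollary 2]. Let $X_1,\dots,X_{2d}$ be independent copies of a centered isotropic vector in $\mathbb R^d$ whose unit marginals have 16th moment at most $A$. Then, with probability at least $1-1/d$,

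$$\Big\|\sum_iX_iX_i^T\Big\|_{\rm op}\le C(A)\Big(d+\max_i\|X_i\|^2\Big).$$

*Proof of Lemma 3.2.* Let $n=\lceil Ld\log d\rceil+2d$. By (3.1), $(r_k^2-1)^2+C(n-k)/d^2$ is a nonnegative supermartingale for $k\le n$. The first claim therefore fails with probability $O(d^{-2/15})$.

From now on, stop the chain when $r>2$. The martingale $\langle N_k,x^*\rangle$ has variance $O(n/d^2)$, so Doob's inequality gives the second claim.

Call step $i$ *long* if $\|a_i\|^2>2d$. This has probability $O(1/d)$. By Hölder's inequality, the total length of the long steps has mean $O(nd^{-1/2}d^{-7/8})$. So this total is at most $d^{-1/4}$, except with probability $O(Ld^{-1/8}\log d)$.

The vector $a\mathbf 1\{\|a\|^2\le2d\}$ is centered, and its covariance lies between $I/2$ and $I$. Apply Tikhomirov's theorem to its isotropic rescaling, and Chebyshev's inequality to the martingale part of $\sum\xi_i^4$. Except with probability $O(n/d^2)$, every window $[jd,(j+2)d)\subset[0,n]$ satisfies

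$$\Big\|\sum_{i\text{ not long}}a_ia_i^T\Big\|_{\rm op}\le Cd,\qquad\sum_i\xi_i^4\le Cd.\tag{C.1}$$

For $0<l-k\le d$, it follows that

$$\|x_l-x_k\|\le d^{-1/4}+Cd^{-1/2}\Big(\sum_{k\le i<l}\xi_i^2\Big)^{1/2}\lesssim\Big(\frac{l-k}d\Big)^{1/4}.$$

This is the third claim. It also gives $\|N_l-N_k\|\lesssim1$.

For the last claim, let $e$ be a unit vector. Put $X_i=\xi_i\langle a_i,e\rangle$, and let $\bar X_i$ be $X_i$ clipped to $[-t,t]$. By Young's inequality,

$$|X_i-\bar X_i|\le t^{-1/3}|X_i|^{4/3}\le t^{-1/3}\big(\xi_i^4+\langle a_i,e\rangle^2\big).$$

The conditional mean of the right side is $O(t^{-1/3})$. Use (C.1) for the steps that are not long, and the total length bound for the long ones. Simultaneously for all $e$, we obtain

$$|\langle N_l-N_k,e\rangle|\le\frac1d\Big|\sum_{k\le i<l}\big(\bar X_i-\mathbb E[\bar X_i\mid\text{past}]\big)\Big|+Ct^{-1/3}+d^{-1/4}.$$

Fix $t$ so that the last two terms sum to at most $\epsilon/8$. By Azuma's inequality, the first term exceeds $\epsilon/8$ with probability at most $2e^{-c\epsilon^2d/t^2}$.

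Apply Lemma 2.2 with accuracy $\epsilon/C$ and $\gamma=c\epsilon^2/(2t^2)$. A union bound over $\mathcal N$ and all pairs $(k,l)$ gives $\|N_l-N_k\|_S\le\epsilon$. For large $d$, the failure probabilities sum to less than $d^{-1/10}$. ∎
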